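# Envy-Margin Regret Bounds for Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-sided matching market with bandit feedback, $N$ players learn their preferences over $K$ arms while competing for them. For general markets with many arms, the best published bound on the player-optimal stable regret is $O(N^2\log T/\Delta^2+K\log T/\Delta)$, where $T$ is the horizon and $\Delta$ is a minimum preference gap over all players. Its leading term still depends on the number of arms through $\Delta$: one unmatched arm that nearly ties with one player's stable arm spoils the guarantee of every player. We give an algorithm under which player $p_i$ has regret
$$O\Big(N^2\log T/\gamma^2+\min\big\{K\log T/\Delta_i,\ \sqrt{KT\log T}\big\}\Big).$$
Here $\Delta_i\ge\Delta$ is the gap below the player's own stable arm. The envy margin $\gamma\ge\Delta$ involves fewer than $N^2$ comparisons, none with an unmatched arm. The bound holds at every horizon, needs no knowledge of the gaps, and remains valid when good rounds may not offset bad ones. In random markets it is nearly linear in $K$, while the earlier bound is quadratic. We also prove that the coefficient $N^2$ is optimal for bounds of this form.

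## 1 Introduction

Two-sided matching markets describe how employers are paired with workers and advertisers with slots. The standard solution concept is stability, and the Gale-Shapley (GS) algorithm finds a stable matching when all preferences are known [8]. On online platforms, one side often has to learn its preferences from the outcomes of past matches.

Liu *et al.* [15] formulate this as a multi-armed bandit problem with $N$ players and $K\ge N$ arms. The player-optimal stable regret compares a player's rewards with those of its best stable partner. Zhang *et al.* [22] and Kong and Li [12] bound it by $O(K\log T/\Delta^2)$. Since arms are often far more numerous than players, Kong, Wang and Li [13] design the adaptive online Gale-Shapley (AOGS) algorithm, whose regret is $O(N^2\log T/\Delta^2+K\log T/\Delta)$.

These works define $\Delta$ in different ways. Each version is at most the smallest distance, over all players, from the stable arm to the next worse arm. The same distance appears in the lower bound of Sankararaman *et al.* [16], so it may look like the right measure of difficulty. However, it typically shrinks as arms are added, and it counts near ties that create no conflict. A player who hesitates between its stable arm and an arm that nobody needs faces an ordinary bandit problem. It should pay the ordinary price, and its hesitation should not weaken the guarantees of other players.

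We show that this can be achieved in every market. Call a player-arm pair *contested* if the arm is matched to someone it ranks below that player. The *envy margin* $\gamma$ is the smallest gap over the contested pairs of the player-optimal stable matching. Our contributions are the following.

- We propose the envy-free pruning (EFP) algorithm. Each player's regret is at most a single-player bandit bound in its own gaps plus $O(N^2\log T/\gamma^2)$ (Theorem 4.1). Up to a constant, this is never worse than the bound of [13]. For fixed $\gamma$, it remains of order $\sqrt{T\log T}$ even when the gaps below the stable arms tend to zero. The algorithm runs in polynomial time and has a decentralized version.
- For uniformly random utilities, our bound is $O((N^6+NK+K\log K)\log T)$ with probability $0.9$. Any bound containing the term $N\log T/\Delta^2$ is then $\Omega(N^3K^2\log T)$ (Proposition 5.1).
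- We prove that the coefficient $N^2$ cannot be reduced, even if $\gamma$ and $\Delta_i$ are both replaced by the gap of [16] (Theorem 6.1). Thus the lower bound of [16] cannot be matched in general markets uniformly over $K$ and $T$. For guarantees of this form, this answers the question in [13] of how the upper bound changes when it uses the same gap as the lower bound.

| | Regret bound | Setting |
|---|---|---|
| Liu *et al.* [15] | $O(K\log T/\Delta^2)$ | $\mathrm{gap}_1$, known in advance |
| Sankararaman *et al.* [16] | $\Omega(\max\{N\log T/\Delta^2,K\log T/\Delta\})$ | serial dictatorship, $\mathrm{gap}_1$ |
| Zhang *et al.* [22] | $O(K\log T/\Delta^2)$ | $\mathrm{gap}_2$ |
| Kong and Li [12] | $O(K\log T/\Delta^2)$ | $\mathrm{gap}_3$ |
| Wang and Li [19] | $O(N\log T/\Delta^2+K\log T/\Delta)$ | serial dictatorship |
| Kong, Wang and Li [13] | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ | $\mathrm{gap}_4$ |
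| Theorem 4.1 | $O(N^2\log T/\gamma^2+\min\{K\log T/\Delta_i,\sqrt{KT\log T}\})$ | envy margin, own gap |
| Theorem 6.1 | leading coefficient $\Omega(N^2)$ | unknown $\mathrm{gap}_1$, hence also $\gamma$ |

Table 1: Bounds on the player-optimal stable regret. Each numbered gap is a minimum over all players. $\mathrm{gap}_1$ separates the stable arm from the next worse arm. $\mathrm{gap}_2$ ranges over all pairs of arms, $\mathrm{gap}_3$ over the best $N+1$ arms, and $\mathrm{gap}_4$ over the arms down to the one just below the stable arm. They satisfy $\min\{\gamma,\Delta_i\}\ge\mathrm{gap}_1\ge\mathrm{gap}_4\ge\mathrm{gap}_3\ge\mathrm{gap}_2$.

## 2 Related Work

Das and Kamenica [7] study bandit learning in matching markets empirically. Liu *et al.* [15] analyze an explore-then-commit algorithm that is told the gap. They also show that GS run on upper confidence bounds (UCB) can have linear player-optimal regret. Basu *et al.* [4] obtain $O(\log^{1+\varepsilon}T)$ regret without knowing the gap, and logarithmic bounds follow in [22, 12, 13]. For serial dictatorship, where all arms share one ranking, Wang and Li [19] reduce the leading coefficient to $N$, and Xu *et al.* [21] study the exact trade-offs among the players' regrets.

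Two recent works weaken the dependence on the minimum gap, and both allow uncertainty on the arms' side as well. Basu [3] uses super-stability [9] to certify a stable matching from partial rankings and bounds the player-pessimal regret. Athanasopoulos *et al.* [1] certify the player-optimal matching and bound the number of rounds in which it is not played. They also discard pairs that lie below a super-stable matching, which is the closest precedent for our pruning step. A certificate of stability must separate each player's partner from every unmatched arm, so both bounds are inverse-quadratic in those gaps. We certify only envy-freeness, which needs no such comparison.

Several of our tools are borrowed. Envy-free matchings are known to be closed under the players' join [20]. Lemma B.2 is a version with margins, and its deletion procedure follows Irving [9]. Removing pairs that cannot appear in a Pareto improvement is the idea behind efficiency-adjusted deferred acceptance [11, 18]. Keeping $N$ candidate arms per player to avoid collisions comes from [13]. Geometric batches [2], communication through actions [6], and short incremental messages [17] are established bandit techniques.

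## 3 Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$. We write $(i,j)$ for the pair $(p_i,a_j)$. Player $p_i$ has unknown, distinct utilities $\mu_{i,j}\in(0,1]$. Arm $a_j$ has a known strict ranking $\succ_j$ of the players.

In each round $t\le T$, every player proposes to an arm or abstains, and each arm accepts its highest-ranked proposer. Let $\bar A_i(t)$ be the arm that accepts $p_i$, or $\emptyset$ if there is none. The reward $X_i(t)$ is $1$-subgaussian with mean $\mu_{i,\bar A_i(t)}$. An unmatched player receives $\mu_{i,\emptyset}=0$. The rewards of each pair are i.i.d. and independent of those of other pairs.

A matching $m$ gives each player an arm $m_i$ or $\emptyset$, and gives no arm twice. It is stable if no player and arm prefer each other to their outcomes. Let $m^*$ be the player-optimal stable matching. It is the output of player-proposing GS, in whatever order the proposals are made. The player-optimal stable regret is
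$$Reg_i(T)=\mathbb E\Big[\sum_{t=1}^T\big(\mu_{i,m_i^*}-X_i(t)\big)\Big].$$
We bound a larger quantity. The *shortfall* of $p_i$ against a matching $m$ is
$$Reg_i^+(T;m)=\mathbb E\Big[\sum_{t=1}^T\big(\mu_{i,m_i}-\mu_{i,\bar A_i(t)}\big)^+\Big].$$
It gives no credit for rounds on better arms, so $Reg_i(T)\le Reg_i^+(T;m^*)$.

**Definition 3.1.** A pair $(k,j)$ is *contested* in a matching $m$ if $m$ gives $a_j$ to a player $p_i$ with $p_k\succ_j p_i$. The *envy margin* of $m$ is
$$\gamma(m)=\min\{\mu_{k,m_k}-\mu_{k,j}:(k,j)\text{ is contested in }m\}.$$
Let $\Delta_{i,j}(m)=\mu_{i,m_i}-\mu_{i,j}$, and let $\Delta_i(m)$ be the smallest positive value of $\Delta_{i,j}(m)$ over $j$. An empty minimum equals $1$. Define
$$C_i(m)=\sum_{j=1}^K\frac1{\max\{\Delta_{i,j}(m),\Delta_i(m)\}},\qquad\text{so that}\qquad K\le C_i(m)\le \frac K{\Delta_i(m)}.$$
We omit the argument when $m=m^*$.

With this notation $\mathrm{gap}_1=\min_i\Delta_i$. By stability, every contested pair of $m^*$ has a positive gap. Hence $\gamma\ge\mathrm{gap}_1>0$.

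## 4 Envy-Free Pruning Algorithm for General Markets

We first describe EFP as run by a central platform (Algorithm 1). It works in epochs of two rounds. The first round plays a matching that is envy-free with some margin. The second round explores, subject to keeping every player plausibly as well off as in that matching.

Each pair has a *level* $\ell$ and an interval $[L_{i,j},U_{i,j}]$ of length $2^{-\ell}$. Initially $\ell=0$ and the interval is $[0,1]$. A pair records one reward in each epoch in which it is scheduled. At level $\ell$ it collects a fresh batch of
$$n_\ell=4^\ell n_0\ \text{ rewards},\qquad n_0=\lceil256\log T\rceil .$$
Its level then increases by one, and its interval $[c,c+4h]$ is replaced by the one among
$$[c,c+2h],\qquad[c+h,c+3h],\qquad[c+2h,c+4h]\tag{1}$$
whose center is nearest to the batch average. Thus $U_{i,j}$ never increases, and at level $\ell$ it is a multiple of $2^{-\ell-1}$.

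At the start of an epoch, the *reserve value* $v_i$ is the $N$-th largest of $U_{i,1},\dots,U_{i,K}$, counted with multiplicity. The *shortlist* is
$$E=\{(i,j):U_{i,j}>v_i\}.$$
For a matching $W\subseteq E$ and $x\in\{L,\mu,U\}$, put $x_i(W)=x_{i,W_i}$ if $W$ matches $p_i$, and $x_i(W)=v_i$ otherwise.

The *completion* of $W$ lets its unmatched players, in index order, take the free arm with the largest upper bound. At most $N-1$ arms are occupied when a player chooses. Therefore
$$\text{in the completion of }W,\text{ each }p_i\text{ has an arm }a_j\text{ with }U_{i,j}\ge U_i(W).\tag{2}$$

Let $H\subseteq E$ and $\eta>0$. A matching $W\subseteq H$ is *$(x,\eta)$-safe in $H$* if
$$x_k(W)\ge x_{k,j}+\eta\quad\text{for every }(k,j)\in H\text{ that is contested in }W.$$
By Lemma B.2, one such matching maximizes $x_i(W)$ for all players at once. We call it the *best* one.

**Algorithm 1** envy-free pruning

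Input: $N,K,T$ and the arms' rankings. In each epoch:

1. Compute the reserve values and the shortlist $E$. Set $H\leftarrow E$ and $r\leftarrow0$.
2. Let $B$ be the best $(U,3\cdot2^{-r})$-safe matching in $H$.
3. Call a matching $M\subseteq H$ *admissible* if $U_i(M)\ge L_i(B)$ for all $i$. Replace $H$ by the union of the admissible matchings.
4. If $H$ contains a pair of level $r$, let $M$ be an admissible matching containing it, and go to Line 7.
5. If $H=\emptyset$, set $r\leftarrow\infty$ and $B,M\leftarrow\emptyset$, and go to Line 7.
6. Set $r\leftarrow r+1$ and return to Line 2.
7. Play the completion of $B$ and then the completion of $M$. After both rounds, update the levels and intervals.

All ties are broken by a fixed rule. Whenever Line 2 is reached, every pair in $H$ has level at least $r$, so the loop terminates. We call the final value of $r$ the *depth* of the epoch.

### 4.1 Theoretical Results

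**Theorem 4.1.** *Let $T\ge2$. Under Algorithm 1, for every matching $m$ with $\gamma(m)>0$ and every player $p_i$,*
$$Reg_i^+(T;m)\le\frac{256N^2n_0}{\gamma(m)^2}+\min\Big\{25\,n_0\,C_i(m),\ 13\sqrt{n_0KT}\Big\}+2N.$$
*In particular, the player-optimal stable regret satisfies*
$$Reg_i(T)\le O\Big(N^2\log T/\gamma^2+\min\big\{K\log T/\Delta_i,\ \sqrt{KT\log T}\big\}\Big).$$

The proof is in Appendix A. The first inequality does not use distinctness of the utilities. We next discuss the implementation and the meaning of the result.

**Computation.** Lemma B.2 computes $B$ in polynomial time. A matching in $H$ is admissible exactly when it uses only pairs with $U_{i,j}\ge L_i(B)$ and covers every player with $v_i<L_i(B)$. So Lines 3 and 4 need one bipartite matching computation per pair. There are fewer than $N^2$ shortlisted pairs and $O(\log T)$ iterations per epoch.

**Extension to the decentralized setting.** Suppose that the realized matching is public, as in [12, 13]. The schedule is a deterministic function of the intervals, so every player can compute it if interval updates are announced.

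An update is one of the three choices in (1) and takes two bits. After finishing a batch, the player sends one bit in each of the next two epochs in which that pair is scheduled, by proposing or abstaining in one round. The update takes effect after the second bit. An abstention harms only the sender. Appendix A includes this cost, so Theorem 4.1 holds as stated.

If the players' indices and the arms' rankings are not public, $NK$ initial rounds reveal them and add at most $NK$ to the bound. For each arm, all players propose repeatedly, and each withdraws once accepted.

**Novelty and significance.** AOGS lets a player settle only after it identifies its best available arm, so any near tie at the top prolongs exploration. EFP never waits for such a decision. Its analysis rests on two facts.

First, pruning always preserves a matching whose values are at least those of the benchmark, even though the benchmark itself may be deleted. Once the depth satisfies $2^{-r}\le\gamma/4$, every player is therefore treated almost as by its own UCB algorithm (Lemma A.3).

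Second, at most $3N$ arms per player are ever shortlisted at a given level, however large $K$ is (Lemma A.4). This uses the strict inequality in the definition of $E$ and the ties that the grid creates among upper bounds. It limits the number of shallow epochs to $O(N^2\log T/\gamma^2)$.

**Discussion on the definition of gaps.** Take two players with utilities $(0.9,\,0.1,\,0.9-\varepsilon)$ and $(0.9,\,0.5,\,0.1)$, where $\varepsilon$ is small, and let all three arms prefer $p_1$. Then $\mathrm{gap}_1=\varepsilon$, so all earlier upper bounds in Table 1 are vacuous for $\varepsilon\le T^{-1/2}$. The only contested pair is $(1,2)$, and $\gamma=0.8$. Uniformly in $\varepsilon$, Theorem 4.1 gives $O(\sqrt{T\log T})$ for $p_1$ and $O(\log T)$ for $p_2$.

Kong, Wang and Li [13] point out that gaps above the stable arm matter for identifying a stable matching. Our result is consistent with this, because EFP may keep playing unstable matchings that are at least as good as $m^*$ for every player. Persistent instability is unavoidable for guarantees like ours, as Appendix D shows.

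**Proposition 4.2.** *Let $N=K=3$, with unit-variance Gaussian rewards. Suppose an algorithm satisfies $Reg_i(T)\le C\log T/\mathrm{gap}_1^2$ for all players, markets and horizons $T\ge2$. For every large $T$, there is a market with $\mathrm{gap}_1=1/4$ in which it plays at least $T/(128C\log T)$ unstable matchings in expectation.*

## 5 Comparison in Random Markets

The difference between $\gamma$ and the earlier gaps is typical when arms are plentiful.

**Proposition 5.1.** *Let $K\ge2N$. Fix the arms' rankings and a player $p_i$, and draw all utilities independently and uniformly from $(0,1)$. With probability at least $0.9$,*
$$\gamma=\Omega(1/N^2),\qquad C_i=O(NK+K\log K),\qquad \mathrm{gap}_1=O(1/(NK)),$$
*with absolute constants.*

The proof is in Appendix D. On this event, Theorem 4.1 gives $O((N^6+NK+K\log K)\log T)$. The bound of [13] is at least of order $N^4K^2\log T$, and those of [22, 12] are at least of order $N^2K^3\log T$.

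Even the expression $N\log T/\mathrm{gap}_1^2$ is at least of order $N^3K^2\log T$. This does not contradict [16]. That lower bound concerns particular markets, in which the small gaps occur at contested pairs.

## 6 Lower Bound for General Markets

The lower bound of [16] has leading coefficient $N$, which suggests that the $N^2$ in Theorem 4.1 might be reduced. This section shows that it cannot be, even for the ordinary regret and with a central platform.

### 6.1 Theoretical Results

**Theorem 6.1.** *Fix $N\ge6$, and let $\alpha,\beta\ge0$ depend only on $N$. Suppose that a possibly randomized centralized algorithm, given $N,K,T$ and the arms' rankings, satisfies*
$$\max_i Reg_i(T)\le\frac{\alpha\log T}{\mathrm{gap}_1^2}+\frac{\beta K\log T}{\mathrm{gap}_1}\tag{3}$$
*for all $K\ge N$, all $T\ge2$, and all markets with unit-variance Gaussian rewards. Then*
$$\alpha\ge\frac{(\lfloor N/2\rfloor-2)^2}{360}.$$

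Since $\gamma,\Delta_i\ge\mathrm{gap}_1$, the same conclusion holds for any guarantee $\alpha\log T/\gamma^2+\beta K\log T/\Delta_i$. The proof is in Appendix C.

**Key idea of the proof.** We build a market with $\Omega(N^2)$ contested pairs of gap about $\varepsilon$. Each must be sampled $\Omega(\log T/\varepsilon^2)$ times. Sampling two of them in one round causes a large loss to some player in a certain group.

That loss would be affordable if the gap were known to be $\varepsilon$. But the market cannot be distinguished from another one with a much larger gap, because the two differ at a single arm hidden among many. In the other market the loss would violate (3). The pairs must therefore be sampled almost entirely one at a time, and each such sample displaces the same player.

## 7 Conclusion

We have bounded each player's regret by a single-player bandit term in its own gaps plus $O(N^2\log T/\gamma^2)$. The second term depends neither on the number of arms nor on near ties with unmatched arms, and its coefficient is optimal among bounds of this form.

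Two questions are not settled here. Our bound is at least as good, up to constants, as all general-market bounds in Table 1 when $K\ge N^2$. When $K<N^2$ and $\gamma$ is close to $\mathrm{gap}_3$, the bound of [12] can be smaller, and the best coefficient of $\log T/\gamma^2$ in that range remains to be found. Also, Theorem 6.1 lets the market vary with $T$, so it does not determine the asymptotic regret in a fixed market.

## A Proof of Theorem 4.1

Fix $m$ with $\gamma(m)>0$ and a player $p_i$. In this appendix, $\gamma$, $\Delta_{i,j}$, $\Delta_i$ and $C_i$ refer to $m$. Levels and intervals are those at the start of the epoch under discussion. In both the centralized and the decentralized version,
$$\text{a pair is scheduled in at most }n_\ell+2\le2n_\ell\text{ epochs while at level }\ell.\tag{4}$$

Let $\mathcal F$ be the event that some interval ever fails to contain its mean. Call an epoch *shallow* if its depth $r$ satisfies $4\cdot2^{-r}>\gamma$, and *deep* otherwise. Epochs of depth $\infty$ are deep. The *cost* of an epoch is the sum of $(\Delta_{i,j})^+$ over the arms scheduled for $p_i$ in its two rounds.

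The realized shortfall is at most the total cost plus the number of abstentions by $p_i$. A pair finishes at most $\log_4T$ batches, so the number of abstentions is at most
$$\min\{T,\,2K\log_4T\}\le\min\{T,\,n_0K\}\le\min\big\{n_0C_i,\sqrt{n_0KT}\big\}.$$
Lemmas A.1, A.2 and A.5 now give
$$Reg_i^+(T;m)\le\frac{256N^2n_0}{\gamma^2}+\min\big\{24n_0C_i,\,12\sqrt{n_0KT}\big\}+\min\big\{n_0C_i,\sqrt{n_0KT}\big\}+T\cdot\frac{2N}T .$$
This proves the first inequality. The second follows by taking $m=m^*$ and using $C_i\le K/\Delta_i$. □

**Lemma A.1.** *On $\neg\mathcal F$, the shallow epochs cost at most $256N^2n_0/\gamma^2$ in total.*

*Proof.* By Line 4, an epoch of finite depth $r$ schedules a shortlisted pair of level $r$. Lemma A.4 allows at most $3N^2$ such pairs over the whole run. By (4), there are at most $6N^2n_r$ epochs of depth $r$. Each costs at most $2$, so the total is at most
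$$12N^2n_0\sum_{r:\,2^r<4/\gamma}4^r\le12N^2n_0\cdot\frac43\cdot\frac{16}{\gamma^2}=\frac{256N^2n_0}{\gamma^2}.\qquad\square$$

**Lemma A.2.** *On $\neg\mathcal F$, the deep epochs cost at most $\min\{24n_0C_i,\,12\sqrt{n_0KT}\}$ in total.*

*Proof.* Consider a deep epoch. Let $a_j$ and $a_{j'}$ be the arms of $p_i$ in the completions of $B$ and $M$, and let $w$ and $w'$ be the lengths of their intervals. By (2) and Lemma A.3,
$$U_{i,j}\ge U_i(B)\ge\mu_{i,m_i},$$
so $\Delta_{i,j}\le w$.

If $B$ matches $p_i$, then $L_i(B)=U_i(B)-w$. Otherwise $L_i(B)=U_i(B)$. In both cases, (2) and admissibility give
$$U_{i,j'}\ge U_i(M)\ge L_i(B)\ge\mu_{i,m_i}-w,$$
so $\Delta_{i,j'}\le w+w'$.

Charge the epoch to whichever of the two arms has the longer interval. Call this arm $a_b$, and let $\ell$ be the level of $(i,b)$. The cost is at most $3\cdot2^{-\ell}$, and both gaps are at most $2\cdot2^{-\ell}$. If the cost is positive, one of the gaps is at least $\Delta_i$. In that case
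$$2\cdot2^{-\ell}\ge g_b:=\max\{\Delta_{i,b},\Delta_i\}.$$
By (4), the total cost is at most
$$\sum_{b=1}^K\ \sum_{\ell:\,2^\ell\le2/g_b}2n_\ell\cdot3\cdot2^{-\ell}\le\sum_{b=1}^K\frac{24n_0}{g_b}=24n_0C_i.$$

For the other bound, fix $z>0$. Epochs charged at a level with $2^{-\ell}\le z$ cost at most $3zT$ in total. The others cost at most
$$6n_0K\sum_{\ell:\,2^\ell<1/z}2^\ell\le\frac{12n_0K}z.$$
Taking $z=2\sqrt{n_0K/T}$ finishes the proof. □

**Lemma A.3.** *On $\neg\mathcal F$, the final matching $B$ of a deep epoch satisfies $U_k(B)\ge\mu_{k,m_k}$ for every $k$.*

*Proof.* We show that whenever Line 2 is reached with counter $r$, there is a matching $W\subseteq H$ such that
$$W\text{ is }\big(\mu,\min\{\gamma,4\cdot2^{-r}\}\big)\text{-safe in }H,\qquad\mu_k(W)\ge\mu_{k,m_k}\ \text{ for all }k.\tag{5}$$

For $r=0$, take $W=m\cap E$. If $m$ matches $p_k$ but $W$ does not, then $\mu_k(W)=v_k\ge U_{k,m_k}\ge\mu_{k,m_k}$. If $m$ does not match $p_k$, then $\mu_k(W)=v_k\ge0$. So the second condition holds. A pair $(k,j)$ contested in $W$ is also contested in $m$. Hence $\mu_k(W)\ge\mu_{k,m_k}\ge\mu_{k,j}+\gamma$, which gives the first condition.

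Suppose (5) holds for $r$, and put $\delta=2^{-r}$. Every interval in $H$ has length at most $\delta$. For $(k,j)\in H$ contested in $B$,
$$\mu_k(B)\ge U_k(B)-\delta\ge U_{k,j}+2\delta\ge\mu_{k,j}+2\delta.$$
Thus $B$ and $W$ are both $(\mu,\min\{\gamma,2\delta\})$-safe in $H$. Lemma B.2(i) gives a matching $W'$ with the same safety and with $\mu_k(W')=\max\{\mu_k(W),\mu_k(B)\}$ for all $k$. It is admissible, because
$$U_k(W')\ge\mu_k(W')\ge\mu_k(B)\ge L_k(B).$$
So $W'$ survives Line 3. Shrinking $H$ only removes safety constraints, and $2\delta=4\cdot2^{-(r+1)}$. Hence $W'$ satisfies (5) for $r+1$.

Now suppose that the epoch ends at a finite depth $r$ with $4\delta\le\gamma$. At the last execution of Line 2, $W$ is $(\mu,4\delta)$-safe. For $(k,j)\in H$ contested in $W$,
$$U_k(W)\ge\mu_k(W)\ge\mu_{k,j}+4\delta\ge U_{k,j}+3\delta.$$
So $W$ is $(U,3\delta)$-safe. Since $B$ is the best such matching, $U_k(B)\ge U_k(W)\ge\mu_{k,m_k}$ for all $k$.

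If the depth is $\infty$, the last pruning left $H$ empty. Then $W'=\emptyset$, and $U_k(B)=v_k=\mu_k(W')\ge\mu_{k,m_k}$. □

**Lemma A.4.** *On $\neg\mathcal F$, for every player $p_k$ and level $\ell$, at most $3(N-1)$ pairs $(k,j)$ are ever shortlisted while at level $\ell$.*

*Proof.* Let $\bar\mu$ be the $N$-th largest mean of $p_k$. On $\neg\mathcal F$ we always have $v_k\ge\bar\mu$. At most $N-1$ arms have mean above $\bar\mu$. Any other arm that is shortlisted at level $\ell$ satisfies
$$\bar\mu\le v_k<U_{k,j}\le\mu_{k,j}+2^{-\ell}\le\bar\mu+2^{-\ell}.$$
So $U_{k,j}$ is one of the two multiples of $2^{-\ell-1}$ in $(\bar\mu,\bar\mu+2^{-\ell}]$.

Fix such a multiple $\theta$. Consider the first epoch in which some shortlisted pair of $p_k$ has upper bound $\theta$. In that epoch $v_k<\theta$, so at most $N-1$ arms have upper bound at least $\theta$. Upper bounds never increase. Every arm whose upper bound equals $\theta$, then or later, is therefore one of these arms. The two values of $\theta$ account for at most $2(N-1)$ arms. □

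**Lemma A.5.** $\mathbb P(\mathcal F)\le2N/T$.

*Proof.* Consider an update (1) from level $\ell$, where $h=2^{-\ell-2}$. Suppose that the old interval contains the mean and that the batch average is within $h/2$ of the mean. The three intervals are chosen when the average is, respectively, at most $c+3h/2$, between $c+3h/2$ and $c+5h/2$, and at least $c+5h/2$. In each case the chosen interval contains the mean.

Draw the rewards of all batches in advance. By Lemma B.1, a given batch has error above $h/2$ with probability at most $2e^{-n_0/128}\le2T^{-2}$. Whether its first reward is ever observed depends only on other batches. Hence
$$\mathbb P(\mathcal F)\le2T^{-2}\,\mathbb E[\text{number of batches started}]\le2T^{-2}\cdot NT.\qquad\square$$

## B Technical Lemmas

**Lemma B.1.** ([5, Corollary 5.5]) *The average of $n$ independent $1$-subgaussian variables with a common mean differs from that mean by at least $z>0$ with probability at most $2e^{-nz^2/2}$.*

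**Lemma B.2.** *Fix $H$, the reserve values, $x$, and $\eta>0$. Write "safe" for "$(x,\eta)$-safe in $H$".*

*(i) If $W^1$ and $W^2$ are safe, there is a safe $W$ with $x_k(W)=\max\{x_k(W^1),x_k(W^2)\}$ for all $k$.*

*(ii) A safe matching that maximizes every $x_k(\cdot)$ exists and can be found in polynomial time.*

*Proof.* (i) Give each player the better of its two outcomes under $x$. Suppose two players $p_k\succ_jp_i$ both receive $a_j$, say $p_i$ from $W^1$ and $p_k$ from $W^2$. Then $(k,j)\in H$ is contested in $W^1$, so $x_k(W^1)>x_{k,j}=x_k(W^2)$. This contradicts the choice made for $p_k$. Hence $W$ is a matching. A pair contested in $W$ is contested in $W^1$ or $W^2$, and no player's value has decreased. So $W$ is safe.

(ii) Start from $R=H$, and maintain
$$f_k=\max\big(\{v_k\}\cup\{x_{k,j}:(k,j)\in R\}\big).$$
As long as there are $(i,j)\in R$ and $(k,j)\in H$ with $p_k\succ_jp_i$ and $f_k<x_{k,j}+\eta$, delete $(i,j)$ from $R$.

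Every safe $W$ stays inside $R$. Indeed, while $W\subseteq R$ we have $f_k\ge x_k(W)$, so deleting a pair of $W$ would contradict its safety.

At termination, give each $p_k$ a pair in $R$ that attains $f_k$, or leave it unmatched if $f_k=v_k$. If $p_i$ receives $a_j$, then every $(k,j)\in H$ with $p_k\succ_jp_i$ has $f_k\ge x_{k,j}+\eta$. In particular, $p_k$ does not receive $a_j$. The result is therefore a safe matching, and its values $f_k$ dominate those of every safe matching. There are at most $|H|$ deletions. □

**Lemma B.3.** (Change of measure, [10, Lemma 1]; see also [14]) *Consider two unit-variance Gaussian markets with the same arm rankings and with means $\mu$ and $\mu'$. Let $\sigma\le T$ be a stopping time, and let $T_{i,j}(\sigma)$ count the matches of $(i,j)$ up to $\sigma$. Let an event determined by the history up to $\sigma$ have probabilities $P$ and $P'$ in the two markets. Then*
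$$\sum_{i,j}\mathbb E_\mu[T_{i,j}(\sigma)]\frac{(\mu_{i,j}-\mu'_{i,j})^2}2\ \ge\ \mathrm{kl}(P,P')\ \ge\ \max\Big\{2(P-P')^2,\ P\log\frac1{P'}-\log2\Big\}.$$

Here $\mathrm{kl}$ is the binary relative entropy. The cited lemma applies by treating each pair as a bandit arm and reading the rewards of a round one at a time.

## C Proof of Theorem 6.1

Asymptotic notation refers to $T\to\infty$ with $N,\alpha,\beta$ fixed. Set
$$\varepsilon=T^{-2/5},\qquad\eta=T^{-3/8},\qquad K=\lceil T^{3/8}\rceil,\qquad n=\lfloor N/2\rfloor-2.$$

**The markets.** Number the players $p_0,\dots,p_{N-1}$. For $k\ge1$, call $a_k$ the *home* of $p_k$ and $a_{k+1}$ its *fallback*. Call $a_{N+1},\dots,a_K$ *spare*. Let
$$V=\{1,\dots,n\},\qquad x=n+1,\qquad y=n+2,\qquad Q=\{n+4,\dots,N-1\}.$$
A *probe* is a pair $(q,j)$ with $q\in Q$ and $j\le n$. Since $|Q|\ge n$, there are at least $n^2$ probes.

Each arm $a_k$ with $k\le N$ ranks $p_{k-1}$ first. If $k\le n$, the players in $Q$ come next. Then comes $p_k$, if $k<N$. The rest of the rankings are arbitrary and fixed.

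Market $\nu$ has the following means, chosen to be distinct for each player.

- Player $p_0$ has mean $1/2$ on $a_1$, and means in $[1/2-2\eta,\,1/2-\eta]$ on the spare arms.
- Each $p_k$ with $k\ge1$ has mean $1/2$ at home. Its fallback has mean $1/2-\varepsilon$ if $k\in V$, and $1/4$ otherwise.
- Each probe has mean in $[1/2-2\varepsilon,\,1/2-\varepsilon]$.
- Player $p_y$ has mean $3/4+q\varepsilon$ on $a_q$ for each $q\in Q$.
- All other means lie in $(0,1/8]$.

Choose a spare arm $a_h$ that is matched with $p_0$ at most $T/(K-N)$ times in expectation under $\nu$. Market $\nu'$ is $\nu$ with $\mu_{0,h}$ raised to $1/2+\eta$. For a probe $e$, market $\nu_e$ is $\nu'$ with the mean of $e$ raised to $1/2+\varepsilon$.

We compute the player-optimal matchings by GS. In $\nu$ and $\nu'$, let $p_0$ propose last. Before it does, all other players settle at home, since each $a_q$ with $q\in Q$ rejects $p_y$ in favor of $p_q$.

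- In $\nu$, player $p_0$ takes $a_1$, and each $p_k$ in turn is pushed to its fallback. On the way, the players in $Q$ are rejected by $a_1,\dots,a_n$, which already hold their favorite players. Thus $\mathrm{gap}_1\ge\eta$.
- In $\nu'$, player $p_0$ takes $a_h$ and everyone else stays at home. Thus $\mathrm{gap}_1\ge\varepsilon$.
- In $\nu_e$ with $e=(q,j)$, player $p_0$ takes $a_h$ and $p_q$ takes $a_j$. Players $p_j,\dots,p_{n+1}$ move to their fallbacks, $p_y$ obtains $a_q$, and the others stay at home. Again $\mathrm{gap}_1\ge\varepsilon$.

By (3), each player's regret is at most $R=O(T^{3/4}\log T)$ in $\nu$. In $\nu'$ and in every $\nu_e$, it is at most
$$R'=\alpha T^{4/5}\log T+O(T^{31/40}\log T)=(\alpha+o(1))\,T^{4/5}\log T.$$

We use four counts of rounds:

- $T_e$, the rounds in which probe $e$ is matched;
- $X$, the rounds in which $p_x$ is not at home;
- $Y$, the rounds in which $p_y$ holds an arm $a_q$ with $q\in Q$;
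- $Z$, the rounds in which some player in $V$ holds neither its home nor its fallback.

In a round not counted by $Z$, the players in $V$ occupy $n$ of the arms $a_1,\dots,a_{n+1}$. So at most one probe is matched, and if one is, then $p_x$ is not at home. Consequently, at most $X+Z$ rounds contain a probe, and
$$\sum_eT_e\le X+NZ.\tag{6}$$

**Step 1: $Z$ is small under $\nu'$.** In $\nu$, a player in $V$ has per-round regret $-\varepsilon$ at home, $0$ at its fallback, and at least $1/4$ otherwise. Summing over $V$ gives $\mathbb E_\nu[Z]/4-n\varepsilon T\le nR$. Hence $\mathbb E_\nu[Z]=o(T^{4/5})$, and $\mathbb P_\nu(Z>T^{4/5})=o(1)$.

For the markets $\nu$ and $\nu'$, the left side of Lemma B.3 is at most
$$\frac{T}{K-N}\cdot\frac{9\eta^2}2=O(T^{-1/8}).$$
Therefore
$$\mathbb P_{\nu'}(Z>T^{4/5})=o(1).\tag{7}$$

**Step 2: $Y$ separates $\nu'$ from each $\nu_e$.** In $\nu'$, the stable arm of every player in $V\cup\{x\}\cup Q$ is its best arm. These players have nonnegative regret in every round. It follows that
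$$\mathbb E_{\nu'}[X]\le4R',\qquad\mathbb E_{\nu'}[Z]\le4NR'.\tag{8}$$
When $p_y$ holds $a_q$, player $p_q$ either plays a probe or has regret at least $1/4$. So
$$\mathbb E_{\nu'}[Y]\le\mathbb E_{\nu'}[X+Z]+4NR'=o(T),$$
and
$$\mathbb P_{\nu'}(Y>T/2)=o(1).\tag{9}$$

In $\nu_e$, player $p_y$ has regret at least $-N\varepsilon$ in rounds counted by $Y$, and at least $1/4$ in all other rounds. Hence $\mathbb E_{\nu_e}[T-Y]\le4(R'+N\varepsilon T)$, and
$$\mathbb P_{\nu_e}(Y\le T/2)=O(T^{-1/5}\log T).\tag{10}$$

**Step 3: every probe is sampled often.** Let $\tau=\lfloor T^{4/5}\log T/45\rfloor$ and $G_e=\{Y\le T/2,\ T_e<\tau\}$. Let $\sigma$ be the round of the $\tau$-th match of $e$, or $T$ if there is none. The event $G_e$ is determined by the history up to $\sigma$.

The markets $\nu'$ and $\nu_e$ differ only at $e$, and by at most $3\varepsilon$. Lemma B.3 and (10) give
$$\mathbb P_{\nu'}(G_e)\Big(\frac15-o(1)\Big)\log T-\log2\le\frac{9\varepsilon^2\tau}2\le\frac{\log T}{10}.$$
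Thus $\mathbb P_{\nu'}(G_e)\le1/2+o(1)$. Together with (7) and (9), this yields
$$\mathbb P_{\nu'}\big(T_e\ge\tau,\ Z\le T^{4/5}\big)\ge\frac12-o(1).$$

**Step 4: the regret of $p_x$.** By (6),
$$X\ge\mathbb 1\{Z\le T^{4/5}\}\sum_eT_e-NT^{4/5}.$$
Taking expectations and using (8),
$$4R'\ge\mathbb E_{\nu'}[X]\ge n^2\tau\Big(\frac12-o(1)\Big)-NT^{4/5}=\Big(\frac{n^2}{90}-o(1)\Big)T^{4/5}\log T.$$
Dividing by $T^{4/5}\log T$ and letting $T\to\infty$ gives $\alpha\ge n^2/360$. □

## D Proofs of Propositions 4.2 and 5.1

*Proof of Proposition 4.2.* We use a three-player rejection cycle of the kind found in [11, 15]. The players' utility vectors are
$$\big(\tfrac12,\tfrac34,\tfrac14\big),\qquad\big(\tfrac34,\tfrac12,\tfrac14\big),\qquad\big(\tfrac12\pm\varepsilon,\tfrac14,\tfrac12\big),\qquad\text{where }\varepsilon^2=\frac{32C\log T}T.$$
Each arm $a_j$ ranks $p_j$ first, and $p_3\succ_1p_2$. Let $I$ be the matching that gives $a_j$ to $p_j$, and let $D$ count the rounds in which $I$ is not played.

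With the plus sign, GS returns $I$. Since $I$ is also best for every arm, it is the only stable matching. Here $\mathrm{gap}_1=1/4$.

With the minus sign, $m^*$ gives every player its best arm, and $\mathrm{gap}_1=\varepsilon$ for large $T$. Each play of $I$ costs $p_1$ exactly $1/4$. Hence $\mathbb E_-[T-D]\le4C\log T/\varepsilon^2=T/8$, and $\mathbb P_-(D\le T/2)\le1/4$.

If $\mathbb E_+[D]>T/8$, the claim holds for large $T$. Otherwise $\mathbb P_+(D\le T/2)\ge3/4$. The markets differ only at the pair $(3,1)\notin I$, so Lemma B.3 gives $2\varepsilon^2\,\mathbb E_+[D]\ge1/2$. That is, $\mathbb E_+[D]\ge T/(128C\log T)$. □

*Proof of Proposition 5.1.* Run GS, revealing a player's next best arm and its mean only when the player proposes to it. Conditional on everything revealed, the other means of $p_k$ are independent and uniform on $(0,\mu_{k,m_k^*})$, and so are their gaps $\Delta_{k,j}$. The unrevealed pairs include all contested pairs, by stability. They also include all pairs with one of the $K-N$ unmatched arms, since these arms receive no proposals.

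In particular, $\mu_{k,m_k^*}$ is at least the $N$-th largest mean of $p_k$, which has law $\mathrm{Beta}(K-N+1,N)$. Hence $\mathbb E[1/\mu_{k,m_k^*}]\le K/(K-N)\le2$. For $z>0$ we obtain
$$\mathbb P(\gamma\le z)\le2N^2z,\qquad\mathbb P(\Delta_i\le z)\le2Kz,\qquad\mathbb P(\mathrm{gap}_1>z)\le e^{-zN(K-N)}.$$
So each of the events
$$\gamma>\frac1{100N^2},\qquad\Delta_i>z_0:=\frac1{100K},\qquad\mathrm{gap}_1\le\frac8{NK}$$
fails with probability at most $0.02$.

On the second event, $C_i\le N/z_0+S$, where $S$ is the sum of $1/\max\{\Delta_{i,j},z_0\}$ over the unrevealed arms of $p_i$. Integrating the uniform density gives $\mathbb E[S]\le2K(1+\log(1/z_0))$. By Markov's inequality, $S\le100K(1+\log(100K))$ with probability at least $0.98$. A union bound over the four events completes the proof. □
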